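# Simultaneous Confidence Bands for the Indirect Effect in Generalized Varying Coefficient Mediation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn how a mediated effect changes with another variable, one needs inference for a whole curve. Liu, Liao and Li (2022) proved that the spline estimate of a varying indirect effect is asymptotically normal at a single point, provided the coefficient functions lie in a fixed spline space and the two pathways do not both vanish there. We remove all three restrictions. We construct an explicit simultaneous band that allows any fixed number of unbounded mediators, nonparametric coefficient functions, and up to $n^{1-\delta}$ knots. Its asymptotic coverage is at least nominal, uniformly over all signal strengths. It is exactly nominal for every fixed pair of pathway functions that are not both identically zero, and its width has the optimal local order. By contrast, the delta-method band needs a stronger signal, whose order we determine sharply, and its coverage can tend to zero for fixed polynomial coefficients. The main tool is an asymptotic tube inequality for curves of quadrics.

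## 1 Introduction

Mediation analysis separates the effect of an exposure into a direct part and a part carried by mediators. In regression models the second part is a product of coefficients (Baron and Kenny, 1986), usually studentized by the delta method (Sobel, 1982). That method breaks down when both factors vanish (Glonek, 1993; Drton and Xiao, 2016). Tests of no mediation that address this problem were developed by van Garderen and van Giersbergen (2020), Miles and Chambaz (2021) and He, Song and Xu (2024). Andrews and Mikusheva (2016) bounded minimum-distance statistics by means of curvature. Bei and Navjeevan (2026) proved that the $\chi^2_1$ critical value gives uniformly valid minimum-distance intervals for one mediator, and proposed a bootstrap for more general problems. These results concern a single indirect effect.

In many applications the indirect effect is a function. Liu, Liao and Li (2022) introduced the generalized varying coefficient mediation model (GVCMM) to study how self-efficacy modifies the path from economic stress, through depressed affect, to withdrawal from business. Their Theorem 3 gives a pointwise normal limit. The bands of Cai et al. (2020) for time-varying mediation are also pointwise.

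However, statements about the shape of a curve require a simultaneous band. Such bands go back to Bickel and Rosenblatt (1973), and they are available for individual varying coefficients (Fan and Zhang, 2000; Zhang and Peng, 2010). They can be calibrated by the tube formula (Hotelling, 1939; Naiman, 1986; Sun and Loader, 1994). Cattaneo, Feng and Shigida (2024) treat a broad class of spline M-estimators and their transformations. With $K$ basis functions, their general theory requires $K^2/n\to0$ for linearization and $K^3/n\to0$ for uniform inference, up to logarithms. These methods rest on a linear approximation, which fails for a product wherever both factors are small. A valid interval at each point does not solve the problem either, because there is a continuum of points.

We therefore study the supremum of the minimum-distance statistic. The pointwise statistic and the tube formula are both known. Our contribution is to prove that the tube critical value for one degree of freedom remains valid when the linear approximation fails, for any number of mediators. Curvature deforms the two circular tubes of the classical formula into elliptical ones, and we show that their total volume cannot increase to first order. To our knowledge, this gives the first simultaneous band for an indirect effect that is both uniformly valid and asymptotically exact.

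Section 2 presents the band and its theory. Section 3 examines the delta-method band through two examples. Section 4 concludes, and Section 5 contains the proofs.

## 2 Modeling Procedures

Let $y$ be the response, $m\in\mathbb R^p$ the mediators, $x\in\mathbb R^q$ the exposures and $u\in[0,1]$ the modifier. Given $(u,m,x)$, the response has density $c(y,\phi)\exp[\{y\eta-b(\eta)\}/\phi]$, where
$$\eta=\alpha_0(u)^Tm+\alpha_1(u)^Tx,\qquad m=\Gamma(u)^Tx+\epsilon .$$
The indirect effect is $\beta(u)=\Gamma(u)\alpha_0(u)$. Choose a unit vector $a\in\mathbb R^q$, for instance a coordinate vector. Put $\gamma=\Gamma^Ta$ and $\theta=(\gamma^T,\alpha_0^T)^T$. Our target is
$$\beta_a(u)=a^T\beta(u)=Q\{\theta(u)\},\qquad Q(\theta)=\tfrac12\theta^TJ\theta,\qquad J=\begin{pmatrix}0&I_p\\ I_p&0\end{pmatrix}.$$
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the spectral norm.

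### 2.1 Estimation Procedures

Suppose we have $n$ independent observations. Divide $[0,1]$ into cells $I_1,\dots,I_K$. Let $B(u)=(B_k(u))_k$ be the B-splines of a fixed order $r\ge2$ on these cells, with simple interior knots. Set
$$N=n/K,\qquad \ell=(2\log K)^{1/2},\qquad \kappa_n=\ell/\sqrt N .$$

We use the estimates of Liu, Liao and Li: spline least squares for $\Gamma$ and spline maximum likelihood for $(\alpha_0,\alpha_1)$. Write $\hat\theta(u)=\mathbf B(u)^T\hat\vartheta$, where $\mathbf B=I_{2p}\otimes B$ and $\hat\vartheta$ collects the spline coefficients. Put $\hat\beta_a=Q(\hat\theta)$.

Let $\hat\Sigma$ be the usual block diagonal covariance estimate of $\hat\vartheta$. Its first block is the least squares covariance estimate for the coefficients of $\hat\gamma$. Its second is the $\alpha_0$ block of the inverse observed information. An unknown $\phi$ is estimated by $\sum_i\{y_i-b'(\hat\eta_i)\}^2/\sum_ib''(\hat\eta_i)$. Define the following functions of $u$:
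$$\hat\Omega=\mathbf B^T\hat\Sigma\mathbf B,\qquad \hat v=\hat\Sigma^{1/2}\mathbf BJ\hat\theta,\qquad \hat\sigma=|\hat v|,\qquad \hat\rho=\hat\sigma/\|\hat\Omega^{1/2}J\hat\Omega^{1/2}\| .$$
Here $\hat\sigma$ is the delta-method standard error, so the statistic of Liu, Liao and Li is
$$T(u)=\{\hat\beta_a(u)-\beta_a(u)\}/\hat\sigma(u).$$
The quantity $\hat\rho$ measures signal strength. When $p=1$, $\hat\rho^2$ is the sum of the two squared $t$ statistics.

Let $\hat L_j$ be the length of the spherical curve $\hat v/|\hat v|$ over $\{u\in I_j:\hat v(u)\ne0\}$. Call a cell *active* if $\max_{I_j}\hat\rho\ge\ell/2$. For a confidence level $1-\tau$, put
$$\hat L=\frac K\ell+\sum_{j\text{ active}}\hat L_j,\qquad \hat c^{\,2}=\Big[2\log\frac{\hat L}{-\pi\log(1-\tau)}\Big]_+ .$$
The proposed band is
$$\mathcal B(u)=\big\{Q(\theta'):\ |\hat\Omega(u)^{-1/2}\{\theta'-\hat\theta(u)\}|\le\hat c\big\}.$$
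Each $\mathcal B(u)$ is a compact interval, whose endpoints are the extremes of a quadratic on an ellipsoid. It contains $\beta_a(u)$ exactly when $D(u)\le\hat c$, where
$$D(u)=\min\big\{|\hat\Omega(u)^{-1/2}\{\theta'-\hat\theta(u)\}|:\ Q(\theta')=\beta_a(u)\big\}.$$

### 2.2 Asymptotic Theory

We fix $p,q,r$, the exponential family and $\phi$. Everything else, including $a$ and the coefficient functions, may change with $n$, subject to the following conditions for some constant $M$. Our limits are therefore uniform over the models allowed.

**C1.** The density of $u$ lies in $[1/M,M]$. The cell lengths lie in $[1/(MK),M/K]$.

**C2.** The error $\epsilon$ is centered and independent of $(u,x)$. The eigenvalues of $\Sigma_\epsilon=\mathrm{Var}(\epsilon)$ and $E(xx^T\mid u)$ are at least $1/M$, and $E[\exp\{(|x|^2+|\epsilon|^2)/M\}\mid u]\le M$.

**C3.** The function $b$ is finite on $\mathbb R$, $b''>0$, and each derivative of $b$ grows at most exponentially.

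**C4.** The entries of $\Gamma,\alpha_0,\alpha_1$ are continuous and bounded by $M$. Each is within uniform distance $\Delta$ of the spline space, where $N\Delta^2\log K\to0$.

**C5.** $K\to\infty$ and $K\le n^{1-1/M}$.

Condition C2 allows unbounded exposures as well as unbounded mediators. Its tail bound and conditional eigenvalue bound are additional to the conditions of Liu, Liao and Li. So is C3, which covers normal, binomial and Poisson responses. For Hölder functions of order $s\le r$, C4 follows from the usual undersmoothing condition $nK^{-2s-1}\log K\to0$. No lower bound on $|\theta(u)|$ is imposed.

One more condition is used only for exactness.

**C6.** There is $\varepsilon_n\to0$ such that at least $K/M$ cells are regular and all but $o(K)$ cells are regular or null. A cell is *null* if $\max_{I_j}|\theta|\le\varepsilon_n\kappa_n$. It is *regular* if $\min_{I_j}|\theta|\ge\max\{\kappa_n/\varepsilon_n,\ \max_{I_j}|\theta|/M\}$.

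We first give two lemmas. Let $\theta^*=\mathbf B^T\vartheta^*$ be the spline approximation to $\theta$ supplied by C4.

**Lemma 1.** *Under C1–C5 there are a deterministic matrix $\Sigma$, block diagonal like $\hat\Sigma$, and a standard normal vector $\zeta$ on an enlarged probability space, such that*
$$\sqrt N\,|\hat\vartheta-\vartheta^*-\Sigma^{1/2}\zeta|_\infty=O_p(N^{-1/6}+\sqrt N\Delta),\qquad N\|\hat\Sigma-\Sigma\|=O_p(N^{-1/3}).$$
*The eigenvalues of $N\Sigma$ are bounded away from zero and infinity. Its entries associated with $B_k$ and $B_{k'}$ are $O(\varrho^{|k-k'|})$ for a constant $\varrho<1$.*

For least squares, Cattaneo, Farrell and Feng (2020) obtained a strong approximation with a comparable number of knots.

Call a symmetric matrix *balanced* if its eigenvalues, counted with multiplicity, are symmetric about zero. For a subspace $F$, let $\Pi_F$ be the orthogonal projection onto $F$, and let $A_F$ be the restriction of $\Pi_FA$ to $F$.

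**Lemma 2.** *If $A$ is balanced, $\|A\|\le1$ and $F$ has codimension two, then*
$$\det(I+A_F)^{1/2}+\det(I-A_F)^{1/2}\le2 .$$

Our first theorem concerns the accuracy of the estimate and the width of the band. Put
$$W_n(u)=\kappa_n|\theta(u)|+\kappa_n^2 .$$
Call a band *honest* if its simultaneous coverage has lower limit at least $1-\tau$ along every sequence of models satisfying C1–C5 with the given knots.

**Theorem 1 (Convergence Rate).** *Assume C1–C5.*

*(a) For a constant $C$, with probability tending to one, every point of $\mathcal B(u)$, including $\hat\beta_a(u)$, is within $CW_n(u)$ of $\beta_a(u)$ for all $u$. The endpoints of $\mathcal B(u)$ differ from $\hat\beta_a\pm\hat c\hat\sigma$ by at most $\hat c^{\,2}\hat\sigma/(2\hat\rho)$.*

*(b) Suppose $\epsilon$ is normal. Let $\mathcal C$ be any honest band of intervals, and let $U\subset[0,1]$ be a fixed interval of positive length. There are $c_0>0$ and a sequence of models satisfying C1–C5, obtained by changing $\theta$ by at most $\kappa_n$, along which*
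$$\liminf P\Big\{\sup_{u\in U}\ \mathrm{length}\{\mathcal C(u)\}/W_n(u)\ge c_0\Big\}\ge(1-\tau)/2 .$$

Thus, wherever $|\theta(u)|\gg\kappa_n$, our band has the delta-method width to first order. Our main result concerns
$$G_n=\tfrac12\sup_{0\le u\le1}D(u)^2-\log(\hat L/\pi).$$

**Theorem 2 (Asymptotic Distribution).** *Assume C1–C5.*

*(a) For every $z\in\mathbb R$,*
$$\liminf_{n\to\infty}P(G_n\le z)\ge\exp(-e^{-z}).$$
*In particular, $\mathcal B$ is honest.*

*(b) If C6 also holds, then $P(G_n\le z)\to\exp(-e^{-z})$, and*
$$P\{\beta_a(u)\in\mathcal B(u)\text{ for all }u\in[0,1]\}\to1-\tau .$$

*(c) Condition C6 holds, for some $M$, whenever $\theta(\cdot)$ does not depend on $n$ and is not identically zero.*

In part (c) the two pathways may have common zeros of any order, and they may vanish together on a set of positive measure.

## 3 Examples

The direct simultaneous version of the theorem of Liu, Liao and Li would be the delta-method band $\hat\beta_a\pm\hat c\hat\sigma$. We study it in two examples. Both allow any design and response satisfying C1–C5.

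*Example I (Moderately weak pathways).* Let $p=1$ and $\gamma(u)=\alpha_0(u)=\mu_n>0$, where $\log K\ll N\mu_n^2\ll(\log K)^3$.

*Example II (Fixed polynomial pathways).* Let $\gamma(u)=\alpha_0(u)=(u^k,0,\dots,0)^T$ for an integer $k\ge1$. Suppose that $K\ge n^{1/(2k+1)+\varsigma}$ and $N\Delta^2\le n^{-\varsigma}$ for some $\varsigma>0$. With cubic splines, smooth coefficient functions and $k=4$, this includes every choice $K\asymp n^\lambda$ with $1/9<\lambda<1$.

**Theorem 3.** *Assume C1–C5.*

*(a) If $N|\theta(u)|^2\to\infty$ at a point $u$, then $T(u)\to N(0,1)$ in distribution.*

*(b) If $\inf_uN|\theta(u)|^2/(\log K)^3\to\infty$, then $\sup_u|T(u)^2-D(u)^2|=o_p(1)$. Theorem 2 then holds for the delta-method band too.*

*(c) In Examples I and II, the coverage of the delta-method band tends to zero, while that of $\mathcal B$ tends to $1-\tau$. In Example II, $P(\sup_u|T(u)|\ge n^\delta)\to1$ for some $\delta>0$.*

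Since $a$ may depend on $n$, part (a) and the Cramér–Wold device extend the vector limit of Liu, Liao and Li to nonparametric coefficients, at points where $N\inf_a|\theta(u)|^2\to\infty$. Example I shows that the order $(\log K)^3$ in part (b) is sharp, although $T(u)$ is asymptotically normal at every point of that example. In Example II, no critical value that grows like a power of $\log n$ can repair the delta-method band.

## 4 Conclusion

The indirect effect in the GVCMM admits an explicit simultaneous band that is uniformly valid, has optimal local width, and is asymptotically exact for every fixed nonzero pair of pathway functions.

The results are asymptotic, and we have not studied finite-sample accuracy. They treat one contrast of exposures at a time. The width is optimal over the class C4; over a Hölder ball, undersmoothing has its usual cost. Finally, the proof uses the fact that $u$ is univariate. A bivariate modifier would call for Lemma 2 in codimension three, where it is false: take $A=\mathrm{diag}(I_3,-I_3)$ and let $F$ be its positive eigenspace.

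## 5 Technical Proofs of the Main Results

Constants $C$ do not depend on $n$, $u$ or the cell. By C5, $K\le N^M$. Hence the first error in Lemma 1 is $o_p(1/\ell)$ and the second is $o_p(1/\ell^2)$.

We use the following standard facts (de Boor, 1978). The $B_k$ are nonnegative and sum to one, exactly $r$ of them are nonzero inside each cell, and $\int(g^TB)^2\asymp|g|^2/K$. Moreover $u=\sum_kt_kB_k(u)$, where $|t_k-u|\le C/K$ whenever $B_k(u)\neq0$.

### 5.1 Proof of Lemma 1

Put $w=(m^T,x^T)^T$, $X=B(u)\otimes w$ and $H=K\,E\{b''(\eta)XX^T\}$. Given $u$, the vector $w$ is the image of $(\epsilon,x)$ under a bounded linear map with bounded inverse. So it is sub-Gaussian, and $E(ww^T\mid u)\succeq I/C$. Since $|\eta|\le C|w|$, restricting $w$ to a large ball shows that $E\{b''(\eta)ww^T\mid u\}\succeq I/C$. Condition C3 gives a matching upper bound.

Thus $H$ is banded, with eigenvalues in $[1/C,C]$. The inverse of such a matrix has entries that decay geometrically away from the diagonal, with constants depending only on $C$ and the bandwidth (Demko, Moss and Smith, 1984). In particular, the absolute row sums of $H^{-1}$ are bounded.

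Consider $O(K)$ functions $f_k$ of one observation. Suppose each vanishes unless $u$ lies in an interval of length $C/K$, and has uniformly bounded conditional moments of every order given $u$. Rosenthal's inequality gives $E|\sum_i(f_{ki}-Ef_k)|^s\le C_sN^{s/2}$ for $s\ge2$. Taking $s$ large, we get
$$\max_k\Big|N^{-1}\sum_i(f_{ki}-Ef_k)\Big|=o_p(N^{-1/3}).\tag{1}$$
The conditional cumulants of $y$ are $\phi^{j-1}b^{(j)}(\eta)$. So (1) applies to the coordinates of $X\{y-b'(\eta)\}$, to the entries of $b''(\eta)XX^T$ within the band, and to $B_k(u)e^{C|w|}$.

*Linearization.* Let $\psi^*$ be the coefficient vector of the spline approximation to $(\alpha_0,\alpha_1)$. Put $S=N^{-1}\sum_iX_i\{y_i-b'(\eta_i)\}$, so that $|S|_\infty=o_p(N^{-1/3})$. Taylor's formula and (1) give
$$\Psi(g):=N^{-1}\sum_iX_i[y_i-b'\{X_i^T(\psi^*+g)\}]=S-Hg+O_p(\Delta+N^{-2/3})$$
in the maximum norm, uniformly on the cube $|g|_\infty\le N^{-1/3}$.

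With probability tending to one, the map $g\mapsto g+H^{-1}\Psi(g)$ therefore sends the cube into itself. By Brouwer's theorem, $\Psi$ has a zero there. By (1) the $X_i$ span the whole space, so the log-likelihood is strictly concave and this zero is its unique maximizer. Hence
$$|\hat\psi-\psi^*-H^{-1}S|_\infty=O_p(\Delta+N^{-2/3}).\tag{2}$$
The same argument applies to least squares. There $X$ is replaced by $X'=B(u)\otimes x$, $H$ by $H'=K\,E(X'X'^T)$, and $y-b'(\eta)$ by a coordinate of $\epsilon$.

All fitted coefficient functions thus have uniform error $O_p(N^{-1/3})$. By (1) and the mean value theorem, the plug-in estimates of $H,H',\Sigma_\epsilon$ and $\phi$ have errors of the same order in spectral norm.

*Coupling.* Stack $X_i\{y_i-b'(\eta_i)\}$ and $X_i'\otimes\epsilon_i$ into a vector $Y_i$. Since $E\{y-b'(\eta)\mid u,x,\epsilon\}=0$,
$$K\,\mathrm{Var}(Y_i)=\mathrm{diag}(\phi H,\ H'\otimes\Sigma_\epsilon).\tag{3}$$
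Condition on the cell labels of all observations. The $n_j$ vectors in cell $j$ are then independent, identically distributed and centered. They have bounded moments and are supported on a bounded number of coordinates. Let $C_j$ be their covariance matrix. By (1), $n_j/En_j=1+o_p(N^{-1/3})$ uniformly in $j$.

Truncate the $Y_i$ at norm $N^{1/8}$. With probability tending to one this changes none of them. It changes their conditional means and covariances by $O(N^{-s})$ for every $s$.

We use the theorem of Zaitsev (1987), in the coupling form given by Strassen's theorem. For each $\lambda>0$, a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $t$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $C_k\exp\{-\lambda/(C_kt)\}$.

Apply this independently in each cell, with $\lambda=N^{1/4}$. Write the resulting normal vector as $(n_jC_j')^{1/2}g_j$, where $C_j'$ is the truncated covariance. The $g_j$ are standard normal, independent of each other and of the labels. Replacing this vector by $\{(En_j)C_j\}^{1/2}g_j$ costs $O_p(N^{1/6}\ell)$, uniformly in $j$.

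Each coordinate receives contributions from at most $r$ cells. So $N^{-1/2}\sum_iY_i$ is within $O_p(N^{-1/4})$, in the maximum norm, of a centered normal vector with covariance (3). Substitute this into (2) and its least squares analogue, and extract the coefficients of $\gamma$ and $\alpha_0$. The stated properties of $\Sigma$ and $\hat\Sigma$ follow from those of $H^{-1}$, $H'^{-1}$ and their estimates. ∎

### 5.2 Proof of Lemma 2

By continuity we may assume $\|A\|<1$. List the positive eigenvalues of $A$, $A_F$ and $-A_F$ in decreasing order, padded with zeros, as $\lambda_i$, $\tanh s_i$ and $\tanh t_i$. Since $A$ is balanced, Cauchy's interlacing theorem places both $\tanh s_i$ and $\tanh t_i$ in $[\lambda_{i+2},\lambda_i]$. Hence $s_{i+2}\le t_i$ and $t_{i+2}\le s_i$.

By symmetry, assume that $S=\sum s_i-\sum t_i\ge0$. Then $S\le s_1+s_2$. Since $1\pm\tanh s=e^{\pm s}/\cosh s$, the left side of the inequality equals
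$$\frac{2\cosh(S/2)}{\prod_i(\cosh s_i\cosh t_i)^{1/2}}\le\frac{2\cosh\{(s_1+s_2)/2\}}{(\cosh s_1\cosh s_2)^{1/2}} .$$
This is at most $2$ because $\log\cosh$ is convex. ∎

### 5.3 Proof of Theorem 1

(a) The lengths $\hat L_j$ are uniformly bounded, as shown in Step 2 of Section 5.4. So $K/\ell\le\hat L\le CK$ and $\hat c/\ell\to1$. By Lemma 1 and a Gaussian union bound, with probability tending to one, the ellipsoid defining $\mathcal B(u)$ lies within $C\kappa_n$ of $\theta(u)$ for all $u$. Both claims now follow from
$$Q(\theta+g)-Q(\theta)=\theta^TJg+Q(g),$$
applied at $\theta(u)$ and at $\hat\theta(u)$ respectively.

(b) Choose $K_0\asymp K$ points $u_i\in U$ for which the splines $\varphi_i=\sum_{k:B_k(u_i)\neq0}B_k$ have disjoint supports. Then $0\le\varphi_i\le1=\varphi_i(u_i)$. Fix $\varepsilon\in(0,1)$. The identity above, used with $g$ and $-g$, gives vectors $g_i$ of norm $\varepsilon\kappa_n$ such that
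$$|Q\{\theta(u_i)+g_i\}-\beta_a(u_i)|\ge\max\{\varepsilon\kappa_n|\theta(u_i)|,\ \varepsilon^2\kappa_n^2/2\}\ge\varepsilon^2W_n(u_i)/4 .$$
Let model $i$ replace $\theta$ by $\theta+\varphi_ig_i$, changing $\Gamma$ only in the direction $a$. These models satisfy C1–C5 with the same $\Delta$.

By normality of $\epsilon$, C2 and C3, the Kullback–Leibler divergence of model $i$ from the original model is at most $C(n/K)\varepsilon^2\kappa_n^2=C\varepsilon^2\ell^2$. By Fano's inequality, no rule identifies $i$ with average probability above $C\varepsilon^2+o(1)$.

Suppose $\mathcal C$ covers the curve of model $i$ and has length less than $\varepsilon^2W_n(u_k)/4$ at every $u_k$. Then $u_i$ is the only one of these points at which $\mathcal C$ omits the original $\beta_a$, so $i$ is identified. By honesty, the length condition therefore fails with probability at least $1-\tau-C\varepsilon^2-o(1)$ under some model $i$. Take $\varepsilon$ small. ∎

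### 5.4 Proof of Theorem 2

**Step 1. Reduction to a Gaussian problem.** Put $\Omega=\mathbf B^T\Sigma\mathbf B$ and
$$P_u(\xi)=Q\{\theta^*(u)+\mathbf B(u)^T\Sigma^{1/2}\xi\}-Q\{\theta^*(u)\}=v_u^T\xi+\tfrac12\xi^TA_u\xi,$$
where $v_u=\Sigma^{1/2}\mathbf BJ\theta^*$ and $A_u=\Sigma^{1/2}\mathbf BJ\mathbf B^T\Sigma^{1/2}$. Since $\Sigma$ is block diagonal, $A_u$ anticommutes with $\mathrm{diag}(I,-I)$ and is therefore balanced. Also,
$$\|A_u\|=\|\Omega^{1/2}J\Omega^{1/2}\|\asymp1/N,\qquad \rho(u):=|v_u|/\|A_u\|\asymp\sqrt N|\theta^*(u)| .$$

Let $V_j$ be the image under $\Sigma^{1/2}$ of the coordinate space of the splines that are nonzero inside $I_j$. Its dimension is $\nu=2pr\ge4$. For $u\in I_j$, the function $P_u$ depends only on the projection of $\xi$ onto $V_j$, and we regard it as a function on $V_j$. On each cell, $v_u$ and $A_u$ are polynomials in $u$ of degree at most $2r-2$.

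Let $\zeta_j$ and $\hat\zeta_j$ be the projections onto $V_j$ of $\zeta$ and $\Sigma^{-1/2}(\hat\vartheta-\vartheta^*)$. The vector $\zeta_j$ is a linear function, of norm $O(\sqrt N)$, of the corresponding $\nu$ coordinates of $\Sigma^{1/2}\zeta$. The same map sends those coordinates of $\hat\vartheta-\vartheta^*$ to $\hat\zeta_j$. Hence
$$\max_j|\hat\zeta_j-\zeta_j|=o_p(1/\ell),\qquad\max_j|\zeta_j|=O_p(\ell).\tag{4}$$
For $u\in I_j$, define $d_u=\mathrm{dist}(\zeta_j,\{P_u=0\})$.

We use the S-lemma (see Pólik and Terlaky, 2007). If $f_1,f_2$ are quadratic functions, $f_2$ is negative somewhere, and $f_1\ge0$ wherever $f_2\le0$, then $f_1+tf_2\ge0$ everywhere for some $t\ge0$.

Let $P(\xi)=v^T\xi+\xi^TA\xi/2$ with $A\ne0$ balanced, and let a point $Z$ have distance $d$ from $\{P=0\}$. Apply the S-lemma with $f_2=\pm P$, according to the sign of $P(Z)$; if $d=0$, simply take $t=0$. We obtain $t\in\mathbb R$ such that, for all $\xi$,
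$$\tfrac12(|\xi-Z|^2-d^2)+tP(\xi)=\tfrac12\xi^T(I+tA)\xi-(Z-tv)^T\xi+\tfrac12(|Z|^2-d^2)\ge0 .\tag{5}$$
Thus $I+tA\succeq0$, and balance gives $|t|\|A\|\le1$. Taking discriminants along lines through the origin, we get
$$\{(Z-tv)^T\xi\}^2\le(|Z|^2-d^2)\,\xi^T(I+tA)\xi,\qquad|Z-tv|^2\le2(|Z|^2-d^2).\tag{6}$$
In particular $|tv|\le3|Z|$. Let $d'$ be the distance from $Z$ to $\{P=P(\xi_0)\}$. Evaluating (5) at a nearest point of that set gives
$$d^2-d'^2\le2tP(\xi_0)\le6|Z||\xi_0|+|\xi_0|^2 .$$
Moving the origin to $\xi_0$ gives a bound in the other direction. So $|d^2-d'^2|\le C(|Z|+|\xi_0|)|\xi_0|$.

If $\hat\Omega$ is replaced by $\Omega$, then $D(u)$ becomes the distance from $\hat\zeta_j$ to $\{P_u=P_u(\xi_u)\}$. Here $\xi_u$ is the shortest solution of $\mathbf B^T\Sigma^{1/2}\xi=\theta(u)-\theta^*(u)$, so $|\xi_u|\le C\sqrt N\Delta=o(1/\ell)$. The last bound, (4) and Lemma 1 now give
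$$\sup_u|D(u)^2-d_u^2|=o_p(1).\tag{7}$$

**Step 2. Three structural facts.** Put $e_u=v_u/|v_u|$. Call $u$ *strong* if $\rho(u)\ge3\ell/4$.

*Arcs.* For $\varepsilon\in(0,1/2]$, the set $\{u\in I_j:v_u\neq0\}$ splits into at most $M_\varepsilon$ intervals, possibly single points, with the following properties. The number $M_\varepsilon$ depends only on $\varepsilon,p,r$.

- Each interval consists entirely of strong points or contains none.
- On each interval, either $e_u$ is constant, or $e_u'\ne0$ and both $e_u$ and the unit tangent $f_u=e_u'/|e_u'|$ oscillate by at most $\varepsilon$.
- On each strong interval, $\ell A_u/|v_u|$ oscillates by at most $\varepsilon$.

To see this, cover the bounded ranges of these functions by finitely many small cubes. The preimages, the strong set and the zero set of $e_u'$ are fibers of finitely many semialgebraic families, with parameters $\ell$, the cell endpoints and the polynomial coefficients. Such fibers have a uniformly bounded number of components (Bochnak, Coste and Roy, 1998).

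We call the nonconstant pieces *arcs*. The chord of an arc is at least $1-\varepsilon$ times its length. Taking $\varepsilon=1/2$ shows that the length $L_j$ of $e_u$ over $I_j$ is at most $C$. The same reasoning applies to any polynomial curve of this degree and dimension, so $\hat L_j\le C$ as well.

*Separation.* The identity $u'-u=\sum_k(t_k-u)\{B_k(u')-B_k(u)\}$ gives $|B(u)-B(u')|\ge\min(1,K|u-u'|)/C$. Since $B(u)$ is a probability vector with at most $r$ nonzero entries, the angle between $B(u)$ and $B(u')$ obeys a bound of the same form.

Now $v_u=\Sigma^{1/2}\{J\theta^*(u)\otimes B(u)\}$. Cosines multiply under tensor products, and $\Sigma$ has bounded condition number. Therefore
$$\{1-(e_u^Te_{u'})^2\}^{1/2}\ge\min(1,K|u-u'|)/C .\tag{8}$$
With probability tending to one, the same bound holds for the direction of $\hat v$. Then $\hat L_j\ge c_1$ on every active cell, for a constant $c_1>0$.

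*Near independence.* Consider sets of cells separated from one another by at least $\ell^4$ cells. The corresponding families of $\zeta_j$ are jointly independent up to $o(1)$ in total variation. Indeed, deleting the cross covariances changes the relevant submatrix of $N\Sigma$ by $O(K\varrho^{\ell^4/2})=o(1)$ in Frobenius norm, and its eigenvalues are bounded below.

We apply this to consecutive *blocks* of $\lceil\ell^6\rceil$ cells, separated by gaps of $\lceil\ell^4\rceil$ cells. Only $O(K/\ell^2)$ cells lie outside the blocks.

**Step 3. The tube inequality.** Let $c=c_n$ be deterministic, with $c/\ell\to1$. Put $p_j=P(\sup_{I_j}d_u>c)$. Let $\mathcal J$ be the set of cells containing a strong point, and let $L_j^*$ be the length of $e_u$ over the strong points of $I_j$. We claim that, uniformly in $j$,
$$p_j\le\{L_j^*/\pi+o(1)\}e^{-c^2/2}\quad(j\in\mathcal J),\qquad p_j=o(1/K)\quad(j\notin\mathcal J).\tag{9}$$

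Write $\zeta_j=R\omega$ with $|\omega|=1$. Since $P_u(0)=0$, the event $d_u>c$ requires $R>c$. Put
$$s=(R^2-c^2)/2,\qquad h=\sqrt{2s}/R .$$
If $d_u>c$, then (6) provides $t$ such that $|tv_u|\le\rho(u)$ and
$$\omega=(t|v_u|/R)\,e_u+g,\qquad(g^T\xi)^2\le h^2\,\xi^T(I+tA_u)\xi\ \text{ for all }\xi,\qquad|g|\le\sqrt2\,h .\tag{10}$$

If $u$ is not strong, this gives $R-3\ell/4\le2\sqrt s$. Then $s\ge\ell^2/100$ for large $n$, an event of probability $o(1/K)$. This proves the second part of (9).

Next, $P(s>\ell)=o(e^{-c^2/2})$. So fix $R$ with $0<s\le\ell$. Then $h\to0$ uniformly in $s$, and only strong points can have $d_u>c$. We bound the surface measure of the set of $\omega$ satisfying (10).

A piece on which $e_u$ is constant contributes at most two caps, of measure $O(h^{\nu-1})$.

Consider a strong arc of length $l$, and fix a point $u_0$ on it. Let $F$ be the orthogonal complement of $\{e_{u_0},f_{u_0}\}$ in $V_j$. Put
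$$A^0=\ell A_{u_0}/|v_{u_0}|,\qquad\bar A=A^0/\max(1,\|A^0\|).$$
Suppose (10) holds at a point $u$ of the arc. Then $|tv_u|=R\{1+O(h)\}=\ell\{1+o(1)\}$, so $|t|A_u=A^0+O(\varepsilon)$ for large $n$. Since $|t|\|A_u\|\le1$, it follows that $|t|A_u=\bar A+O(\varepsilon)$.

Near $e_{u_0}$, use the coordinates $(f_{u_0}^T\omega,\Pi_F\omega)$ on the sphere. They distort distances and surface measure by a factor $1+O(\varepsilon)$. In these coordinates the arc is the graph of a $2\varepsilon$-Lipschitz function $\Phi$ over an interval of length between $(1-\varepsilon)l$ and $l$. Extend $\Phi$ by constants outside that interval.

First let $t>0$. Then $|\omega-e_u|\le3h$. Since $|\Pi_Fe_u|\le\varepsilon$, (10) gives
$$\Pi_F\omega-\Phi(f_{u_0}^T\omega)=\Pi_Fg+O(\varepsilon h)\in h\big\{(I+\bar A_F)^{1/2}\mathbb B+C\sqrt\varepsilon\,\mathbb B\big\},$$
where $\mathbb B$ is the unit ball of $F$. The inclusion follows by taking $\xi\in F$ in (10) and comparing support functions. By Fubini's theorem, these $\omega$ have measure at most
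$$(l+6h)\,h^{\nu-2}\,\mathrm{vol}(\mathbb B)\,\{\det(I+\bar A_F)^{1/2}+C\sqrt\varepsilon\}.$$
For $t<0$, the same argument applies to $-\omega$, with $-\bar A$ in place of $\bar A$. By Lemma 2, the two determinant terms sum to at most $2$.

Sum over the at most $M_\varepsilon$ pieces, let $n\to\infty$, and then let $\varepsilon\to0$. Since $L_j^*\le C$, the total measure is at most $2\{L_j^*+o(1)\}h^{\nu-2}\mathrm{vol}(\mathbb B)$, uniformly in $j$ and $s$. Finally, $R\,dR=ds$, and
$$\frac{2\,\mathrm{vol}(\mathbb B)}{(2\pi)^{\nu/2}}\int_c^\infty h^{\nu-2}R^{\nu-1}e^{-R^2/2}dR=\frac{2\,\mathrm{vol}(\mathbb B)\,e^{-c^2/2}}{(2\pi)^{\nu/2}}\int_0^\infty(2s)^{\nu/2-1}e^{-s}ds=\frac{e^{-c^2/2}}\pi .\tag{11}$$
This proves (9).

**Step 4. The estimated length.** For $u\in I_j$, put $\tilde v_u=v_u+A_u\hat\zeta_j$. Let $\tilde L_j$ be the length of $\tilde v_u/|\tilde v_u|$ over $I_j$. Since $\hat v(u)=\hat\Sigma^{1/2}\Sigma^{-1/2}\tilde v_u$, Lemma 1 gives, uniformly,
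$$\hat L_j=\{1+o_p(1)\}\tilde L_j,\qquad\hat\rho(u)=\{1+o_p(1)\}|\tilde v_u|/\|A_u\| .$$
Call a cell *quiet* if $|\hat\zeta_j|\le\sqrt\ell$. By (4) and the chi-square tail bound, only $o_p(K/\ell)$ cells are not quiet.

In a quiet cell, $|\tilde v_u|/\|A_u\|$ is within $\sqrt\ell$ of $\rho(u)$. So, with probability tending to one, all quiet cells in $\mathcal J$ are active. At their strong points, the directions of $\tilde v_u$ and $v_u$ differ by at most $3/\sqrt\ell$. Comparing chords arc by arc gives
$$\tilde L_j\ge(1-\varepsilon)L_j^*-6M_\varepsilon/\sqrt\ell .\tag{12}$$
Together with $\hat L_j\ge c_1$, this shows that
$$\hat L\ge\{1-o_p(1)\}\Lambda,\qquad\Lambda:=K/\ell+\sum_{j\in\mathcal J}\max(L_j^*,c_1).\tag{13}$$

**Step 5. Proof of (a).** Take $c^2=2\log(\Lambda/\pi)+2z$. Since $K/\ell\le\Lambda\le CK$, we have $c/\ell\to1$. By (9) and $|\mathcal J|\le\Lambda/c_1$,
$$\sum_jp_j\le e^{-z}+o(1),\qquad\max_jp_j=O(\ell/K).$$
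The cells outside the blocks contribute $O(1/\ell)$ to this sum, and each block contributes $o(1)$. A union bound within blocks and near independence between blocks give
$$P(\sup_ud_u\le c)\ge\prod_{\text{blocks}}\Big(1-\sum_{j\in\text{block}}p_j\Big)-o(1)\ge\exp(-e^{-z})-o(1).$$
Now apply (7), (13) and the continuity of $\exp(-e^{-z})$. Honesty is the case $z=-\log\{-\log(1-\tau)\}$.

**Step 6. Proof of (b).** Let $\Lambda_0$ be the sum of $L_j$ over the regular cells. By C6 and Step 2, $\Lambda_0\asymp K$.

With probability tending to one, quiet null cells are inactive and quiet regular cells are active. In a regular cell every point is strong. So in a quiet regular cell, the comparison (12) also applies with the two curves interchanged, and $\tilde L_j=L_j+o(1)$. The remaining cells number $o_p(K)$. Hence $\hat L/\Lambda_0\to1$ in probability.

Take $c^2=2\log(\Lambda_0/\pi)+2z$. In view of (a) and (7), it suffices to prove
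$$\limsup P(\sup_ud_u\le c)\le\exp(-e^{-z}).\tag{14}$$

On a regular cell, Markov's polynomial inequality gives $|e_u'|\le CK$. Fix a small $\varepsilon$. Keep only the arcs of regular cells that lie in blocks, and remove a $u$-interval of length $\varepsilon/(M_\varepsilon K)$ from each end of every arc. The remaining arcs have total length at least $(1-C\varepsilon)\Lambda_0$. By (8), there is $\delta=\delta(\varepsilon)>0$ such that $|e_u^Te_{u'}|\le1-\delta$ whenever $u$ and $u'$ lie on different remaining arcs.

For such an arc $I\subset I_j$, of length $l_I$, use the notation of Step 3 to define
$$E_I^\pm=\{0<s\le\ell,\ \ |\omega\mp e_u|\le(1-\varepsilon)h\text{ for some }u\in I\},\qquad E_I=E_I^+\cup E_I^- .$$
The events $E_I^+$ and $E_I^-$ are disjoint.

On $E_I$, take $t=\zeta_j^Tv_u/|v_u|^2$. Then $\|tA_u\|\le R/\rho(u)\to0$ and $|\zeta_j-tv_u|^2\le2s(1-\varepsilon)^2$. So the quadratic in (5), with $Z=\zeta_j$ and $d$ replaced by $c$, is strictly positive. Evaluating it on $\{P_u=0\}$ shows that $d_u>c$. We also have $(e_u^T\zeta_j)^2=R^2-|\zeta_j-tv_u|^2\ge c^2$.

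In the coordinates of Step 3, the section of $E_I^+$ at a given $R$ contains all points over the base interval of the arc with $|\Pi_F\omega-\Phi(f_{u_0}^T\omega)|\le(1-C\varepsilon)h$. By (11) and symmetry, for large $n$,
$$P(E_I^\pm)\ge(1-C\varepsilon)\,l_I\,e^{-c^2/2}/(2\pi).\tag{15}$$

If $E_I$ and $E_{I'}$ both occur for distinct arcs, the projection of $\zeta$ onto $V_j+V_{j'}$ has squared norm at least $2c^2/(2-\delta)$. This has probability $O(K^{-1-\delta'})$ for some $\delta'>0$. There are $O(K\ell^6)$ pairs of arcs sharing a block, so these probabilities sum to $o(1)$. Bonferroni's inequality within blocks and near independence between blocks give
$$P(\text{no }E_I\text{ occurs})\le\exp\Big\{-\sum_IP(E_I)\Big\}+o(1)\le\exp\{-(1-C\varepsilon)e^{-z}\}+o(1).\tag{16}$$
Letting $\varepsilon\to0$ proves (14).

**Step 7. Proof of (c).** The set $\mathcal Z=\{u:\theta(u)=0\}$ is closed, so the total length of the cells meeting it tends to its measure. Hence all but $o(K)$ of these cells are at least half filled by $\mathcal Z$. On such a cell, the polynomial $\theta^*$ is $O(\Delta)$ on half of the cell. By the Remez inequality it is $O(\Delta)$ on the whole cell, and so is $\theta$. The cell is therefore null, with $\varepsilon_n=\sqrt{\kappa_n}+C\Delta/\kappa_n\to0$.

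For each $\delta>0$, uniform continuity shows that every cell meeting $\{|\theta|\ge\delta\}$ is eventually regular. For small $\delta$, such cells make up a positive fraction of all cells. The cells not yet considered lie in $\{0<|\theta|<\delta\}$, whose measure tends to zero with $\delta$. This proves C6. ∎

### 5.5 Proof of Theorem 3

In the notation of Section 5.4,
$$T(u)=\{1+O_p(N^{-1/3})\}\,\frac{P_u(\hat\zeta_j)-P_u(\xi_u)}{|v_u+A_u\hat\zeta_j|}.$$

(a) At a single point, $\hat\zeta_j=\zeta_j+o_p(1)=O_p(1)$ and $\rho(u)\to\infty$. Hence $T(u)=e_u^T\zeta_j+o_p(1)$, and $e_u^T\zeta_j$ is standard normal.

(b) Whenever $\inf_u\rho(u)/\ell\to\infty$, (4) gives, uniformly in $u$,
$$T(u)=P_u(\zeta_j)/|v_u+A_u\zeta_j|+o_p(1/\ell).\tag{17}$$
Now suppose $\inf_u\rho(u)/\ell^3\to\infty$. On any ball of radius $O(\ell)$ about the origin,
$$P_u(\xi)/|v_u|=e_u^T\xi+o(1/\ell),\qquad |v_u+A_u\xi|/|v_u|=1+o(1/\ell^2).$$
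So $T(u)=e_u^T\zeta_j+o_p(1/\ell)$. Within the ball, the zeros of $P_u$ lie in a slab of width $o(1/\ell)$ around $e_u^\perp$, and $P_u$ changes sign across this slab. So $d_u=|e_u^T\zeta_j|+o_p(1/\ell)$. Both statements are uniform in $u$, and (7) completes the proof.

(c) Both examples satisfy C6, so the coverage of $\mathcal B$ tends to $1-\tau$.

*Example I.* Here $v_u^TA_uv_u=2\Omega_{11}\Omega_{22}\,\theta_1^*\theta_2^*$. Hence $\chi_u:=e_u^TA_ue_u/|v_u|$ is positive, and
$$\chi_u\asymp1/\rho(u)\asymp1/(\sqrt N\mu_n).$$
In particular, $\ell\chi_u\to0$ and $\ell^3\chi_u\to\infty$, uniformly in $u$.

Take $c$ as in Step 6. On $E_I^-$ there is a point $u$ with $\zeta_j=-\lambda e_u+O(\sqrt\ell)$, where $c\le\lambda=\ell\{1+o(1)\}$. At this point,
$$\frac{|P_u(\zeta_j)|}{|v_u+A_u\zeta_j|}=\frac{\lambda-\frac12\lambda^2\chi_u\{1+o(1)\}}{1-\lambda\chi_u\{1+o(1)\}}=\lambda+\tfrac12\lambda^2\chi_u\{1+o(1)\}.$$
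By (17), $T(u)^2-c^2\ge\ell^3\chi_u\{1+o(1)\}-o_p(1)$, which diverges.

By (15) and the argument for (16), some $E_I^-$ occurs with probability at least $1-\exp\{-(1-C\varepsilon)e^{-z}/2\}-o(1)$. Since $\hat c^{\,2}-c^2=O_p(1)$ for each $z$, letting $z\to-\infty$ shows that $P(\sup_u|T(u)|>\hat c)\to1$.

*Example II.* The interval $[N^{-1/(2k)},2N^{-1/(2k)}]$ meets at least $n^\varsigma/C$ cells. On it, $\sqrt N|\theta|\le C$ and $N\beta_a\ge1$. Choose $n^\varsigma/(C\ell^4)$ points in this interval, separated by at least $\ell^4$ cells.

At each of these points, the normal vector $\sqrt N(\theta^*+\mathbf B^T\Sigma^{1/2}\zeta)$ has a density bounded below near the origin. So it has norm at most $n^{-2\delta}$ with probability at least $n^{-4p\delta}/C$. If $4p\delta<\varsigma$, near independence shows that this happens at some point, with probability tending to one.

Take $\delta$ so small that the first error in Lemma 1 is also $o_p(n^{-2\delta})$. At the point just found, $\sqrt N|\hat\theta|\le2n^{-2\delta}$. Hence $N\hat\beta_a=o(1)$ and $N\hat\sigma\le Cn^{-2\delta}$, so $|T|\ge n^{2\delta}/C\ge n^\delta$ for large $n$. Since $\hat c=O(\ell)$, the coverage tends to zero. ∎
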